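# A transfer principle from complete to censored samples for the Kaplan–Meier and Aalen–Johansen estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We observe $n$ right censored paths of a Markov jump process with $k$ non-absorbing states. The censoring times are independent of the paths with distribution function $G$, or have hazards bounded by that of a continuous $G$. We show that, on $[0,t]$, the Aalen–Johansen estimator of the law of the path is close in total variation to the conditional expectation, given the data, of the empirical measure of $m$ independent *uncensored* paths. Any $m\leqslant(1-\eta)n(1-G(t-))$ is allowed. The error is of order $k/(\eta m)$ with an exponential tail, whatever the transition intensities. The Dvoretzky–Kiefer–Wolfowitz and Talagrand inequalities therefore carry over to censored data, at the cost of this error and of a factor $\mathrm e$ in the probability. Under independent censoring with $G(t-)<1$, countable Donsker classes with a square integrable envelope remain Donsker. The Kaplan–Meier estimator is the case $k=1$.

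*Key words:* Aalen–Johansen estimator, censored data, coupling, exponential inequality, empirical process

## 1. INTRODUCTION

Let $Q_m$ be the empirical measure of $m$ independent observations with law $Q$. On the real line, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with Massart's constant [14], reads

$$\mathbb P\Big(\sqrt m\,\sup_y|(Q_m-Q)(-\infty,y]|>\lambda\Big)\leqslant2\mathrm e^{-2\lambda^2}.\tag{1}$$

For a general bounded class $\mathcal F$, Talagrand's inequality [20] concentrates $\|Q_m-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Q_mf-Qf|$ around its mean. Under censoring, $Q_m$ gives way to a product-limit estimator, and such results have had to be proved anew, one at a time. Thus Bitouzé, Laurent and Massart [4] showed that the Kaplan–Meier estimator satisfies

$$\mathbb P\big(\sqrt n\,\|(1-G)(\widehat F_n-F)\|_\infty>\lambda\big)\leqslant2.5\,\mathrm e^{-2\lambda^2+C\lambda},\tag{2}$$

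where $G$ is the censoring distribution function. We show that a single representation of product-limit estimators transfers such inequalities from complete to censored data.

We begin with the model. The state space consists of states $1,\dots,k$ and of a standard Borel space of absorbing states. Let $X_1,\dots,X_n$ be independent copies of a Markov process with law $Q$, not necessarily homogeneous in time. Paths are right-continuous step functions with finitely many jumps on bounded intervals. The transition kernels $P(s,t)$ are taken right-continuous in $s$. No bound is placed on the intensities, and fixed jump times are allowed.

The path $X_i$ is observed on $[0,C_i]$, and $C_i$ is recorded if $X_i(C_i)$ is not absorbing. We write $\mathcal D$ for the $\sigma$-field of these data. Our weakest assumption says that censoring does not anticipate the future.

**(A)** There is a filtration $(\mathcal G_s)$, satisfying the usual conditions, for which the $X_i$ are adapted and the $C_i$ are stopping times. For $s\leqslant t$, given $\mathcal G_s$, the $X_i(t)$ are independent with laws $P(s,t)(X_i(s),\cdot)$.

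We say that **(B)** holds if one of the two following stronger conditions holds.

**(B1)** The $C_i$ are independent of each other and of the paths, with an arbitrary common distribution function $G$.

**(B2)** Condition (A) holds. The finite $C_i$ are a.s. positive, and distinct from each other and from all jump times. For some continuous distribution function $G$, the compensator of $\mathbf 1_{\{C_i\leqslant s\}}$ has increments at most $\mathbf 1_{\{C_i\geqslant s\}}\,\mathrm dG(s)/(1-G(s))$.

Under (B2), censoring may depend on the current state and on the past of the whole sample. We set $\overline G(t)=1-G(t-)$.

Let $T_0=0$, let $T_1<T_2<\cdots$ be the positive times of recorded jumps and censorings, and let $R_j(s)=\{i: X_i(s)=j,\ C_i>s\}$. Given the data, consider the following random path.

- It starts from $X_i(0)$, with $i$ uniform on $\{1,\dots,n\}$.
- If it is in a state $j\leqslant k$ at time $T_r$, it draws $i$ uniformly from $R_j(T_r)$ and copies $X_i$ on $[T_r,T_{r+1}]$.
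- If $R_j(T_r)$ is empty, it stays in $j$ on that interval, and we call it *stranded* at $T_r$.

Its law $\widehat Q_n$ is Markov, and its transition matrices are the estimators of Aalen and Johansen [1]. For $k=1$ we get the Kaplan–Meier estimator. If the absorbing state also records a covariate, we get Stute's Kaplan–Meier integrals [19].

For $k=1$, the constant in (2) was studied by Wellner [22]. Goldberg [12] derived from (2) inequalities of Hoeffding and Bernstein type, for single functions and for classes with small bracketing entropy. He listed Talagrand's inequality as an open question. Recent bounds concern one survival probability [6] or a known censoring law [13]. Uniform central limit theorems for Kaplan–Meier integrals are available under entropy conditions [3,18].

For $k>1$, the continuous time theory known to us is asymptotic [1,2]. In discrete time, Yin and Wang [23] bound the error for one expected reward, with remainders that grow with the horizon and with the inverse of the smallest state probability.

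Let $\mathcal B_t$ denote the set of measurable $[0,1]$ valued functions of the path on $[0,t]$. Our main result is the following.

**THEOREM 1.** – *Assume* (B). *Let $0<\eta<1$ and $1\leqslant m\leqslant(1-\eta)\,n\overline G(t)$. On an extension of the probability space there are independent paths $X_1^*,\dots,X_m^*$ with law $Q$ and empirical measure $Q_m^*$, and there is a statistic $\varepsilon_m(t)$, such that*

$$\big|\widehat Q_nf-\mathbb E(Q_m^*f\mid\mathcal D)\big|\leqslant\varepsilon_m(t)\quad\text{a.s., for every }f\in\mathcal B_t,\tag{3}$$

*and, for every $x>0$,*

$$\mathbb P\Big(\varepsilon_m(t)>\frac{4(k+x)}{\eta m}\Big)\leqslant\mathrm e^{-x}.\tag{4}$$

Conditioning decreases convex risks. So, up to the remainder, $\widehat Q_n$ is at least as accurate as $m$ complete observations, for all classes of functionals at once. Neither the number of transitions nor the probabilities of the states play any role. Both the sample size $n\overline G(t)$ and the order of the remainder in $k$ and $n$ are optimal (Proposition 1).

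The proof of (2) rests on Duhamel's equation and on chaining. We use neither. Instead we cut the paths and splice them together again, so that censoring falls almost entirely on the last $n-m$ of them.

Some ingredients have precedents. The single random path above is a form of Efron's redistribution to the right [9]. Trajectories are assembled from observed fragments in [10]. The plug-in estimator of an acyclic chain is identified with a Rao–Blackwell estimator in [11]. Our rule of removing the largest label recalls the lookdown construction [7]. To our knowledge, the representation (3) and the bound (4) are new.

Section 2 gives the consequences of Theorem 1. Section 3 describes the splicing. The proofs are in Section 4 and in the Appendix.

## 2. EXPONENTIAL INEQUALITIES AND ASYMPTOTICS FOR THE AALEN–JOHANSEN ESTIMATOR

All classes of functions are assumed countable. The statistic $\varepsilon_m(t)$ is defined in (7) for every $m\leqslant n$. It depends on neither $Q$ nor $G$, and it can be computed from the data by simulation.

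### 2.1. Exponential inequalities

**THEOREM 2.** – *Assume* (A). *Let $1\leqslant m\leqslant n$ and $\mathcal F\subset\mathcal B_t$. For every convex nondecreasing $\Phi:\mathbb R\to\mathbb R$,*

$$\mathbb E\,\Phi\big(\|\widehat Q_n-Q\|_{\mathcal F}-\varepsilon_m(t)\big)\leqslant\mathbb E\,\Phi\big(\|Q_m-Q\|_{\mathcal F}\big).$$

*Moreover, let $\kappa\geqslant1$ and let $b$ be continuous, concave, increasing and unbounded on $[0,\infty)$. If $\mathbb P(\|Q_m-Q\|_{\mathcal F}>b(x))\leqslant\kappa\mathrm e^{-x}$ for all $x\geqslant0$, then for all $x\geqslant0$*

$$\mathbb P\big(\|\widehat Q_n-Q\|_{\mathcal F}>b(x)+\varepsilon_m(t)\big)\leqslant\kappa\,\mathrm e^{1-x}.$$

**COROLLARY 1.** – *Assume* (A) *and let $1\leqslant m\leqslant n$.*

(i) *For every measurable real function $S$ of the path on $[0,t]$ and every $\lambda>0$,*

$$\mathbb P\Big(\sup_y\big|\widehat Q_n(S\leqslant y)-Q(S\leqslant y)\big|>\frac\lambda{\sqrt m}+\varepsilon_m(t)\Big)\leqslant2\mathrm e\cdot\mathrm e^{-2\lambda^2}.\tag{5}$$

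(ii) *Let $\mathcal F\subset\mathcal B_t$, $E_m=\mathbb E\|Q_m-Q\|_{\mathcal F}$ and $\sigma^2=\sup_{f\in\mathcal F}\operatorname{Var}_Qf$. For every $x>0$,*

$$\mathbb P\Big(\|\widehat Q_n-Q\|_{\mathcal F}>E_m+\sqrt{\frac{2(\sigma^2+2E_m)x}m}+\frac x{3m}+\varepsilon_m(t)\Big)\leqslant\mathrm e^{1-x}.\tag{6}$$

*Remark 1.* – In (5), $S$ may be a first passage time, the total time spent in a state, or a quality-adjusted lifetime. The radius is observable, so (5) is a confidence band valid for every $n$ and every censoring scheme satisfying (A). The integer $m$ must be fixed in advance, or selected from a grid with a union bound.

*Remark 2.* – Inequality (6) is Talagrand's inequality for censored data, with the variance and the expected supremum of the *complete* data. Under (B), the remainder in (5) and (6) is controlled by (4).

We next let the horizon vary, with the weight used in (2).

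**THEOREM 3.** – *Assume* (B). *Let $\mathcal F$ be a class in which each $f$ belongs to $\mathcal B_{t_f}$ for some finite $t_f$, and let $\mathcal E=\max_{m\leqslant n}\sqrt m\,\mathbb E\|Q_m-Q\|_{\mathcal F}$. There is an absolute constant $K$ such that, for every $\lambda>0$,*

$$\mathbb P\Big(\sqrt n\,\sup_{f\in\mathcal F}\overline G(t_f)\,|\widehat Q_nf-Qf|>\lambda+K\Big(1+\mathcal E+\frac{k+\lambda^2}{\sqrt n}\Big)\Big)\leqslant\mathrm e^{-2\lambda^2}.$$

*Remark 3.* – For $\lambda\leqslant n^{1/4}$ and $k\leqslant\sqrt n$, this gives a bound of the form (2) for every class with bounded $\mathcal E$. For the Kaplan–Meier distribution function and $\lambda$ much larger than $n^{1/4}$, (2) remains better.

### 2.2. A Donsker theorem

Fix $t$. Let $\widehat Q_n^\circ$ be the restriction of $\widehat Q_n$ to the paths that are not stranded before $t$, viewed as a measure on paths on $[0,t]$. For $k=1$, this amounts to the usual practice of discarding the mass left over when the last observation is censored.

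**THEOREM 4.** – *Assume* (B1) *and $\overline G(t)>0$. Let $\mathcal F$ be a $Q$-Donsker class of functions of the path on $[0,t]$, with an envelope in $\mathbb L^2(Q)$. Then $\sqrt n(\widehat Q_n^\circ-Q)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process, whose variance at $f$ is at most $\operatorname{Var}_Q(f)/\overline G(t)$. If $\mathcal F$ is uniformly bounded, the same holds for $\widehat Q_n$.*

### 2.3. Optimality

**PROPOSITION 1.** – *Let $0<g<1$. Let the $C_i$ satisfy* (B1), *being $0$ with probability $1-g$ and $2$ otherwise. Take $t=1$, so that $\overline G(t)=g$.*

(i) *For all $n$ and $k$ there is a $Q$ for which every representation* (3) *has*
$$\mathbb E\,\varepsilon_m(t)\geqslant\mathrm e^{-1}(1-g)\min\{1,k/(ng)\}.$$

(ii) *There is a $Q$ with $k=1$ for which* (3), *with $n\,\mathbb E\,\varepsilon_m(t)^2\to0$, forces $\limsup m/n\leqslant g$.*

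*Proof.* – (i) Let $\theta=\min\{1,k/(ng)\}$. The process starts in each state $j\leqslant k$ with probability $\theta/k$, and otherwise in an absorbing state. All remaining paths are absorbed at time $1$. Let $f$ indicate non-absorption at time $1$. Then $Q_m^*f=0$ a.s., whereas

$$\mathbb E\,\widehat Q_nf=\theta(1-g)(1-\theta g/k)^{n-1}\geqslant\theta(1-g)/\mathrm e.$$

(ii) The process starts in state $1$ and moves at time $1$ to one of two equally likely absorbing states. Let $f$ indicate the first of them. Then $\widehat Q_nf$ is a proportion among a binomial$(n,g)$ number of paths, so $n\operatorname{Var}\widehat Q_nf\to1/(4g)$. On the other hand, $\operatorname{Var}\mathbb E(Q_m^*f\mid\mathcal D)\leqslant1/(4m)$. □

## 3. CONNECTION WITH EMPIRICAL PROCESSES: SPLICING

We distribute labels $1,\dots,n$ among the individuals by a uniform random permutation. All labels are initially *active*. At each time $T_r$, $r\geqslant0$, and in each state $j\leqslant k$, we reassign labels as follows.

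Consider the individuals with $X_i(T_r)=j$ and $C_i\geqslant T_r$, and the active labels that they carry. Suppose that $d$ of these individuals are censored at $T_r$.

1. The $d$ **largest** of these labels go to the censored individuals, in increasing order. Each such label $a$ becomes inactive, stays with its carrier forever, and we set $C_a^*=T_r$.
2. The other labels are assigned to the individuals of $R_j(T_r)$ by a new uniform random bijection.

Labels in absorbing states are not moved. A label that never becomes inactive has $C_a^*=\infty$. All random choices are made with an auxiliary sequence $U$, independent of everything else.

Let $\pi_r(a)$ be the carrier of label $a$ after step $r$, and put

$$X_a^*(s)=X_{\pi_r(a)}(s),\qquad T_r\leqslant s\leqslant T_{r+1}.$$

This is consistent at the endpoints, because labels are exchanged only within a state. Let $Q_m^*$ be the empirical measure of $X_1^*,\dots,X_m^*$, and let

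$$L_m(t)=\#\{a\leqslant m: C_a^*<t\},\qquad\varepsilon_m(t)=\frac1m\,\mathbb E\big(L_m(t)\mid\mathcal D\big).\tag{7}$$

The $C_a^*$ and the stopped paths $X_a^*(\cdot\wedge C_a^*)$ are functions of the data and of $U$. Hence $\varepsilon_m(t)$ is a statistic, as is the following measure on paths on $[0,t]$:

$$\mu_m=\mathbb E\Big(\frac1m\sum_{a\leqslant m}\mathbf 1_{\{C_a^*\geqslant t\}}\,\delta_{X_a^*}\Bigm|\mathcal D\Big).$$

**THEOREM 5.** – *Assume* (A). *The paths $X_1^*,\dots,X_n^*$ are independent with law $Q$. For all $t$ and $m\leqslant n$ we have $\mu_m\leqslant\mu_1=\widehat Q_n^\circ$, and* (3) *holds both for $\widehat Q_n$ and for $\widehat Q_n^\circ$.*

One of the first $m$ labels is lost only when a censoring occurs in a state that holds no active label larger than $m$. The next result says that this is rare, however fast the paths move.

**THEOREM 6.** – *Assume* (B). *Let $m/n\leqslant\rho<\overline G(t)$ and $\zeta=\dfrac{\overline G(t)-\rho}{4\rho(1-\rho)}$. Then*

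$$\mathbb E\,(1+\zeta)^{L_m(t)}\leqslant\exp\Big(k\,\frac{1-\overline G(t)}{1-\rho}\Big)\leqslant\mathrm e^k.$$

By the conditional Jensen inequality and Markov's inequality, it follows that

$$\mathbb P\Big(\varepsilon_m(t)>\frac{k+x}{m\ln(1+\zeta)}\Big)\leqslant\mathrm e^{-x}.\tag{8}$$

For $\rho=(1-\eta)\overline G(t)$ we have $\zeta\geqslant\eta/(4-4\eta)$, hence $\ln(1+\zeta)\geqslant\zeta/(1+\zeta)\geqslant\eta/4$. So Theorems 5 and 6 imply Theorem 1.

## 4. PROOFS

### 4.1. Proof of Theorem 5

Let $(\mathcal H_s)$ be the usual augmentation of $\mathcal G_s\vee\sigma(U)$. Fix $t$ and bounded measurable functions $\varphi_1,\dots,\varphi_n$. For each permutation $\pi$, the process

$$N_s^\pi=\prod_a\big(P(s,t)\varphi_a\big)\big(X_{\pi(a)}(s)\big),\qquad s\leqslant t,$$

is a bounded right-continuous $(\mathcal H_s)$-martingale, by (A) and the independence of $U$. Define $N_s^*$ in the same way from the $X_a^*(s)$. Then

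$$N^*_{s\wedge T_{r+1}}-N^*_{s\wedge T_r}=\sum_\pi\mathbf 1_{\{\pi_r=\pi\}}\big(N^\pi_{s\wedge T_{r+1}}-N^\pi_{s\wedge T_r}\big).$$

The $T_r$ are stopping times and $\pi_r$ is $\mathcal H_{T_r}$-measurable, so the right side is a martingale. Since $N^*$ is bounded and $T_r\to\infty$, $N^*$ is a martingale. Therefore

$$\text{given }\mathcal H_s,\text{ the }X_a^*(t)\text{ are independent with laws }P(s,t)(X_a^*(s),\cdot).\tag{9}$$

The $X_a^*(0)$ are an independent random permutation of the $X_i(0)$. Together with (9), this proves the first assertion.

Now fix the data and a label $a$. Its initial state has the same law as under $\widehat Q_n$. Suppose that it reaches time $T_r$ active and in state $j\leqslant k$. Whether it becomes inactive is decided before the bijection of step $r$ is drawn, and it does become inactive if $R_j(T_r)$ is empty. If it stays active, its new carrier is uniform on $R_j(T_r)$, whatever the earlier choices. It then moves as the path defining $\widehat Q_n$ does.

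Multiplying over the steps with $T_r<t$, we get for each path $\omega$ on $[0,t]$

$$\mathbb P\big(X_a^*=\omega\text{ on }[0,t],\ C_a^*\geqslant t\mid\mathcal D\big)\leqslant\widehat Q_n^\circ\{\omega\}.$$

Equality holds for $a=1$, since label $1$ becomes inactive only when $R_j(T_r)$ is empty. Thus $\mu_m\leqslant\mu_1=\widehat Q_n^\circ$.

Finally, $\mu_m$ has mass $1-\varepsilon_m(t)$. For $f\in\mathcal B_t$, the three quantities $\widehat Q_nf$, $\widehat Q_n^\circ f$ and $\mathbb E(Q_m^*f\mid\mathcal D)$ therefore all lie in $[\mu_mf,\ \mu_mf+\varepsilon_m(t)]$. □

### 4.2. Proof of Theorem 6

#### 4.2.1. Reduction to (B2)

Under (B1), we stretch time at the atoms of $G$. Let $\phi(s)=s+G(s-)$. Give the new path the value $X_i(s)$ on $[\phi(s),\phi(s+)]$, and replace $C_i$ by $\phi(C_i)+V_i\,\Delta G(C_i)$, where the $V_i$ are independent and uniform on $[0,1]$.

The new censoring times are independent of the paths and have a continuous law, so (B2) holds. They fall before $\phi(t)$ with probability $1-\overline G(t)$. Nothing moves during an inserted interval, and removing the largest labels one at a time amounts to removing them together. Hence the new $L_m(\phi(t))$ has the law of the old $L_m(t)$.

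From now on we assume (B2), and we call the horizon $\tau$.

#### 4.2.2. Notation

Let $g=1-G$, $\mathrm d\Lambda=\mathrm dG/g$ and $z=1+\zeta$. For $s\leqslant\tau$ and $0\leqslant w\leqslant g(s)/2$, put

$$y(w)=\frac w{\rho(1-w)},\qquad q_s(w)=1-\frac w{g(s)},\qquad p_s(w)=(1+y(w))\,q_s(w).$$

Both $p_s$ and $q_s$ are at least $1/2$, and both equal $1$ at $w=0$. Direct computation gives

$$p_s(w)=q_s(w)+\frac1{\rho g(s)}\Big(w-\frac{G(s)\,w}{1-w}\Big)=1+\frac{y(w)}{g(s)}\big(g(s)-\rho-(1-\rho)w\big).$$

The first expression shows that $p_s$ is concave. To use the second, let

$$d_s=1-\frac\rho{g(s)},\qquad\zeta_s=\frac{g(s)-\rho}{4\rho(1-\rho)}\geqslant\zeta,\qquad w_s^*=\frac{g(s)-\rho}{2(1-\rho)}\leqslant\frac{g(s)}2.$$

Since $y(w_s^*)\geqslant w_s^*/\rho=2\zeta_s$, we obtain

$$p_s(w)\leqslant1+d_s\,y(w),\qquad\beta_s:=p_s(w_s^*)\geqslant1+d_s\zeta_s.\tag{10}$$

Among the labels with $X_a^*(s)=j$ and $C_a^*>s$, let $Z_j(s)$ count those with $a\leqslant m$, and $H_j(s)$ those with $a>m$. Let $L(s)=\#\{a\leqslant m:C_a^*\leqslant s\}$. For $\mathbf w\in[0,g(s)/2]^k$, set

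$$M_s(\mathbf w)=z^{L(s)}\prod_{j\leqslant k}p_s(w_j)^{Z_j(s)}\,q_s(w_j)^{H_j(s)},\qquad u(s)=\sup_{\mathbf w}\mathbb E\,M_s(\mathbf w).$$

The function $u$ is bounded. It is measurable, because $\mathbf w/g(s)$ may be restricted to rational points. Taking $\mathbf w=0$ gives $\mathbb E\,z^{L_m(\tau)}\leqslant u(\tau)$, so it suffices to bound $u(\tau)$.

#### 4.2.3. An integral inequality

Fix $t\leqslant\tau$ and $\mathbf w\in[0,g(t)/2]^k$, extended by $0$ to the absorbing states. For $s\leqslant t$ let $\mathbf w(s)=P(s,t)\mathbf w$. This function takes values in $[0,g(t)/2]$ and vanishes on the absorbing states. Write $M_s=M_s(\mathbf w(s))$, and let $W_a(s)$ be the value of $\mathbf w(s)$ at $X_a^*(s)$. Then $M_s=\Psi(s,W(s))$, where

$$\Psi(s,v)=z^{L(s)}\prod_{a\leqslant m,\ C_a^*>s}p_s(v_a)\prod_{a>m,\ C_a^*>s}q_s(v_a).$$

For $s<s'$, (9) shows that given $\mathcal H_s$ the $W_a(s')$ are independent with means $W_a(s)$. As $p_s$ and $q_s$ are concave and positive, $\mathbb E(\Psi(s,W(s'))\mid\mathcal H_s)\leqslant M_s$. So, for any subdivision $(s_l)$ of $[0,t]$,

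$$\mathbb EM_t-\mathbb EM_0\leqslant\mathbb E\sum_l\big[\Psi(s_{l+1},W(s_{l+1}))-\Psi(s_l,W(s_{l+1}))\big].\tag{11}$$

For fixed $v$, the map $s\mapsto\Psi(s,v)$ jumps only at censoring times. Between them it varies according to

$$\mathrm d\ln p_s(w)=\mathrm d\ln q_s(w)=-\big(1/q_s(w)-1\big)\,\mathrm d\Lambda(s).$$

Abbreviate by $p_j,q_j,y_j$ the values of $p_s,q_s,y$ at $w_j(s)$; these are deterministic. Since $W$ is right-continuous, the sum in (11) converges boundedly, as the mesh tends to $0$, to

$$\sum_{s\leqslant t}\big[\Psi(s,W(s))-\Psi(s-,W(s))\big]-\sum_{j\leqslant k}\int_0^tM_s\,(Z_j+H_j)(s)\Big(\frac1{q_j}-1\Big)\mathrm d\Lambda(s).\tag{12}$$

Consider a censoring in state $j$ at time $s$. No path jumps at that time, so $\Psi(s-,W(s))$ is the expression defining $M_s$ with the counts taken at $s-$, which is predictable. If $H_j(s-)>0$, a label larger than $m$ is removed and $\Psi$ is multiplied by $1/q_j$. Otherwise it is multiplied by

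$$\frac z{p_j}=\frac1{q_j}+\frac{\zeta-y_j}{p_j}.$$

In both cases the relative jump is at most the nonnegative quantity

$$\Big(\frac1{q_j}-1\Big)+\mathbf 1_{\{H_j(s-)=0\}}\frac{(\zeta-y_j)_+}{p_j}.$$

By (B2), the censorings in state $j$ have a compensator with increments at most $(Z_j+H_j)(s-)\,\mathrm d\Lambda(s)$. This remains true in $(\mathcal H_s)$, because $U$ is independent. Taking expectations in (12), the contribution of $1/q_j-1$ is at most the integral subtracted there. Since $\Lambda$ is continuous, we are left with

$$\mathbb EM_t\leqslant\mathbb EM_0+\sum_{j\leqslant k}\int_0^t\frac{(\zeta-y_j)_+}{p_j}\,\mathbb E\big(M_sZ_j(s)\mathbf 1_{\{H_j(s)=0\}}\big)\,\mathrm d\Lambda(s).\tag{13}$$

#### 4.2.4. Conclusion

At time $0$ all labels are active, and their states are independent and identically distributed. Also $p_0(w)=1+w(1-\rho)/\rho$ and $q_0(w)=1-w$. With $c=\mathbb EW_1(0)$,

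$$\mathbb EM_0=\big(1+c(1-\rho)/\rho\big)^m(1-c)^{n-m}\leqslant\mathrm e^{c(m/\rho-n)}\leqslant1.$$

The integrand of (13) vanishes unless $y_j<\zeta$. In that case (10) gives $\beta_s-p_j\geqslant d_s(\zeta_s-y_j)>0$. Let $\mathbf w'$ be $\mathbf w(s)$ with its $j$th coordinate replaced by $w_s^*$. On $\{H_j(s)=0\}$ we have

$$M_s=(p_j/\beta_s)^{Z_j(s)}M_s(\mathbf w').$$

We now use $r\xi^{r-1}\leqslant1/(1-\xi)$, valid for integers $r\geqslant0$ and $0<\xi<1$, with $\xi=p_j/\beta_s$. The integrand is at most

$$\frac{\zeta-y_j}{\beta_s-p_j}\,\mathbb EM_s(\mathbf w')\leqslant\frac{\zeta-y_j}{d_s(\zeta_s-y_j)}\,u(s)\leqslant\frac\zeta{d_s\zeta_s}\,u(s).$$

Taking the supremum over $\mathbf w$ in (13) yields

$$u(t)\leqslant1+k\int_0^tu(s)\,\frac{g(\tau)-\rho}{(g(s)-\rho)^2}\,\mathrm dG(s),\qquad t\leqslant\tau.$$

Since

$$\int_0^\tau\frac{g(\tau)-\rho}{(g(s)-\rho)^2}\,\mathrm dG(s)=\frac{G(\tau)}{1-\rho}\leqslant1,$$

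Gronwall's lemma completes the proof. □

### 4.3. Proof of Theorem 2 and Corollary 1

By Theorem 5,

$$\|\widehat Q_n-Q\|_{\mathcal F}-\varepsilon_m(t)\leqslant\mathbb E\big(\|Q_m^*-Q\|_{\mathcal F}\mid\mathcal D\big)\quad\text{a.s.},$$

and Jensen's inequality gives the first assertion.

The second follows by a classical device (see [16]). It is trivial for $x<1$. For $x\geqslant1$, let $\psi$ be the inverse of $b$, extended by $0$ to the left of $b(0)$. Then $\Phi=(\psi-x+1)_+$ is convex, nondecreasing, and at least $1$ beyond $b(x)$. Moreover

$$\mathbb E\,\Phi(\|Q_m-Q\|_{\mathcal F})\leqslant\int_{x-1}^\infty\kappa\mathrm e^{-v}\,\mathrm dv=\kappa\mathrm e^{1-x}.$$

We conclude by Markov's inequality.

For (5), apply this to (1), with $\kappa=2$ and $b(x)=\sqrt{x/(2m)}$. For (6), use Bousquet's form [5] of Talagrand's inequality. It states that $\mathbb P(\|Q_m-Q\|_{\mathcal F}>b(x))\leqslant\mathrm e^{-x}$ for

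$$b(x)=E_m+\sqrt{2(\sigma^2+2E_m)x/m}+x/(3m).\qquad\square$$

### 4.4. Proof of Theorem 3

By monotone convergence we may take $\mathcal F$ finite. We may also assume $1\leqslant\lambda\leqslant\sqrt n$: larger values are trivial, and smaller ones follow from $\lambda=1$ by enlarging $K$. Put $h=1/\lambda$, $s_l=(l+1)h$, and

$$\mathcal F_l=\{f\in\mathcal F:\ \mathrm e^{-s_l}<\overline G(t_f)\leqslant\mathrm e^{-lh}\},\qquad l\geqslant0.$$

Functions with $\overline G(t_f)<10/\sqrt n$ contribute at most $10$. So we only consider those $l$ with $\mathrm e^{-lh}\geqslant10/\sqrt n$, and these satisfy $l\leqslant n$. Let

$$\delta_l=\tfrac12\min(s_l,1),\qquad\rho_l=\mathrm e^{-s_l-\delta_l},\qquad m_l=\lfloor n\rho_l\rfloor.$$

Then $\rho_l\geqslant\mathrm e^{-lh-3/2}$, so $n\rho_l\geqslant2\sqrt n$ and $m_l^{-1/2}\leqslant(1+h)(n\rho_l)^{-1/2}$. At the horizon $\max_{f\in\mathcal F_l}t_f$, the constant of Theorem 6 satisfies

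$$\zeta\geqslant\frac{\delta_l}{4(1-\rho_l)}\geqslant\frac1{12}.$$

McDiarmid's inequality [15] states that $\|Q_m-Q\|_{\mathcal F_l}$ exceeds its mean by more than $\sqrt{x/(2m)}$ with probability at most $\mathrm e^{-x}$. By Theorem 2 and (8), outside an event of probability $(\mathrm e+1)\mathrm e^{-x_l}$,

$$\|\widehat Q_n-Q\|_{\mathcal F_l}\leqslant\frac{\mathcal E+\sqrt{x_l/2}}{\sqrt{m_l}}+\frac{13(k+x_l)}{m_l}.\tag{14}$$

Choose $x_l=2\lambda^2+2\ln(l+2)+1$. The exceptional probabilities then sum to at most $\mathrm e^{-2\lambda^2}$, and $\sqrt{x_l/2}\leqslant\lambda+s_l$.

Multiply (14) by $\sqrt n\,\mathrm e^{-lh}$, and let $K_1,K_2,K_3$ denote absolute constants. Since $\mathrm e^{-lh}\rho_l^{-1/2}\leqslant\mathrm e^{h-s_l/4}$ and $\lambda(1+h)\mathrm e^h\leqslant\lambda+5$, the first term becomes at most

$$(1+h)\,\mathrm e^{h-s_l/4}(\mathcal E+\lambda+s_l)\leqslant\lambda+K_1(1+\mathcal E).$$

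The second becomes at most $K_2(k+x_l)/\sqrt n$. As $l\leqslant n$, this is at most $K_3(1+(k+\lambda^2)/\sqrt n)$. □

### 4.5. Proof of Theorem 4

Take $m=\lfloor n\overline G(t)/2\rfloor$, so that $\mathbb E\,\varepsilon_m(t)=O(1/n)$ by (4). Let $\mathcal F'$ be any class with an envelope $F\in\mathbb L^2(Q)$, and let

$$\nu=\frac1m\sum_{a\leqslant m}\mathbf 1_{\{C_a^*<t\}}\delta_{X_a^*}.$$

By Theorem 5, for $f\in\mathcal F'$,

$$\big|\widehat Q_n^\circ f-\mathbb E(Q_m^*f\mid\mathcal D)\big|\leqslant(\widehat Q_n^\circ-\mu_m)F+\mathbb E(\nu F\mid\mathcal D).$$

Because $\widehat Q_n^\circ=\mu_1$, we have $\mathbb E\,\widehat Q_n^\circ F\leqslant QF=\mathbb E\,\mu_mF+\mathbb E\,\nu F$. So the right side has mean at most $2\,\mathbb E\,\nu F$. For every $M>0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\nu F\leqslant M\,\mathbb E\,\varepsilon_m(t)+\big(\mathbb E\,\varepsilon_m(t)\cdot Q(F^2\mathbf 1_{\{F>M\}})\big)^{1/2}.$$

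Hence $\mathbb E\,\nu F=o(n^{-1/2})$, and

$$\mathbb E\|\widehat Q_n^\circ-Q\|_{\mathcal F'}\leqslant\mathbb E\|Q_m-Q\|_{\mathcal F'}+o(n^{-1/2}).\tag{15}$$

Let $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \operatorname{Var}_Q(f-f')<\delta^2\}$. A Donsker class is totally bounded for the corresponding semimetric, and satisfies

$$\lim_{\delta\to0}\limsup_m\sqrt m\,\mathbb E\|Q_m-Q\|_{\mathcal F_\delta}=0$$

([21], Corollary 2.3.12). By (15), $\sqrt n(\widehat Q_n^\circ-Q)$ is asymptotically equicontinuous. The finite-dimensional distributions are handled by the next lemma, proved in the Appendix.

**LEMMA 1.** – *Assume* (B1) *and $\overline G(t)>0$. For every bounded measurable function $f$ of the path on $[0,t]$, $\sqrt n(\widehat Q_n^\circ f-Qf)$ converges in law to a centered normal variable with variance at most $\operatorname{Var}_Q(f)/\overline G(t)$.*

For $f\in\mathbb L^2(Q)$ with truncation $f_M$, (15) gives

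$$\limsup_n\sqrt n\,\mathbb E\big|(\widehat Q_n^\circ-Q)(f-f_M)\big|\leqslant\big(2/\overline G(t)\big)^{1/2}\|f-f_M\|_2.$$

So the lemma extends to $\mathbb L^2(Q)$, and the Cramér–Wold device gives the convergence of the marginals. Finally, $\widehat Q_n-\widehat Q_n^\circ$ has mass at most $\varepsilon_m(t)$, which proves the last assertion. □

## 5. CONCLUSION

We close with what the method leaves open.

### 5.1. Sharp constants

Inequality (5) differs from (1) by a factor $\mathrm e$ and by the remainder. It does not decide the question raised in [4], whether the right side of (2) can be replaced by $2\mathrm e^{-2\lambda^2}$.

### 5.2. Efficiency

Our bounds match those for $n\overline G(t)$ complete paths, which is optimal in the worst case. For a given functional and censoring law, the Aalen–Johansen estimator can have a smaller variance, and the representation does not capture that gain.

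### 5.3. Beyond Markov processes

The Markov property is what makes the spliced paths independent with law $Q$. State occupation probabilities are estimated consistently without it [8,17], but Theorem 1 does not apply there.

## APPENDIX A

### A.1. Proof of Lemma 1

We may assume that $0\leqslant f\leqslant1$, since $1-\widehat Q_n^\circ1\leqslant\varepsilon_m(t)$. By the time change of Section 4.2.1, we may also assume that $G$ is continuous. Put $\theta_n=\widehat Q_n^\circ f$ and $v_n=n\operatorname{Var}\theta_n$. Theorem 5 and (4), with $m=\lfloor(1-\eta)n\overline G(t)\rfloor$ and $\eta$ arbitrary, show that:

- $\sqrt n(\theta_n-Qf)$ is bounded in $\mathbb L^4$;
- $\mathbb E\theta_n-Qf=O(1/n)$ and $\|1-\widehat Q_n^\circ1\|_2=O(1/n)$;
- $\limsup v_n\leqslant\operatorname{Var}_Q(f)/\overline G(t)$.

*Subsamples.* Let $\mathcal S_n$ be generated by the initial states and by the recorded jumps and censorings up to time $t$, with the identities of the individuals erased. Then $\widehat Q_n^\circ$ is $\mathcal S_n$-measurable. We claim that, for $b\leqslant n$,

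$$\mathbb E(\widehat Q_b^\circ\mid\mathcal S_n)\leqslant\widehat Q_n^\circ.\tag{16}$$

Regard censoring as a jump to one more absorbing state. Under (B1) the data are then $n$ independent, fully observed Markov paths. By Theorem 5, splicing them preserves their joint law, and it leaves $\mathcal S_n$ unchanged. Thus, given $\mathcal S_n$, the initial states are distributed uniformly among the individuals. Likewise, the events leaving $j$ at time $T_{r+1}$ are allocated uniformly within $R_j(T_r)$, independently of the earlier allocations.

Now generate a path from $\widehat Q_b^\circ$. At each $T_r$, draw its carrier among those of the first $b$ individuals that lie in $R_j(T_r)$, and kill the path if there is none. Given $\mathcal S_n$ and the past, the carrier makes each move with the probability prescribed by $\widehat Q_n$. A path stranded in the full sample is killed. This proves (16), and consequently

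$$\big\|\theta_n-\mathbb E(\theta_b\mid\mathcal S_n)\big\|_2\leqslant\|1-\widehat Q_b^\circ1\|_2=O(1/b).\tag{17}$$

*Blocks.* Let $\sqrt n\leqslant b\leqslant n/2$. Let $\bar\theta$ be the average of the $\lfloor n/b\rfloor$ independent copies of $\theta_b$ computed on disjoint blocks. By symmetry, $\mathbb E(\bar\theta\mid\mathcal S_n)=\mathbb E(\theta_b\mid\mathcal S_n)$. Pythagoras' theorem and (17) give

$$0\leqslant n\,\big\|\bar\theta-\mathbb E(\bar\theta\mid\mathcal S_n)\big\|_2^2=v_b-v_n+O\big(b/n+\sqrt n/b\big).\tag{18}$$

In particular, $v_n\leqslant v_b+O(b^{-1/10})$ whenever $b^{6/5}\leqslant n\leqslant b^{9/5}$. For large $b$, every $n\geqslant b^{6/5}$ is reached from $b$ by a chain of such steps, and the errors along the chain sum to $O(b^{-1/10})$. Hence $\limsup v_n\leqslant\liminf v_b$, so $v_n$ has a limit $v$.

Finally take $b=\lceil n^{2/3}\rceil$. By (17) and (18), $\sqrt n(\theta_n-\bar\theta)\to0$ in $\mathbb L^2$. Moreover $\sqrt n(\mathbb E\bar\theta-Qf)=O(\sqrt n/b)\to0$. By Lyapunov's theorem, $\sqrt n(\bar\theta-\mathbb E\bar\theta)$ converges in law to $\mathcal N(0,v)$. □
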